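# IMPLICIT CONVEXITY-CONCAVITY UNDER RISK AVERSION: AN ENTROPY CONDITION FOR THE CVaR OF A RECOURSE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is implicitly convex-concave (icc) if it is the diagonal of a convex-concave function, called a lifting. This property holds for bi-parameterized recourse functions and passes to their expectations. We ask whether it passes to their conditional value-at-risk (CVaR). In general it does not: with two first-stage variables, every nonlinear coherent risk measure destroys it for some icc recourse. In every finite dimension, however, it is restored by an additive random cost whose density $\rho$ satisfies $\int\rho\log^+\rho<\infty$. Starting from uniformly Lipschitz liftings on a compact convex set, we construct a lifting of the expected excess that is jointly convex in the decision and the threshold, and from it a lifting of the CVaR. The Lipschitz modulus is at most linear in the entropy, with a dimension-dependent constant. For unimodal noise, finite entropy is also necessary for such liftings of the expected excess always to exist, and the linear order is optimal. For the CVaR itself, no smaller power of the logarithm suffices in all dimensions.

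**Key words.** two-stage stochastic programming, implicitly convex-concave functions, conditional value-at-risk, monotone operators

**AMS subject classifications.** 90C15, 90C26, 26B25

## 1. Introduction

When a first-stage decision enters both the costs and the constraints of a second-stage program, the recourse function is generally neither convex nor concave. Liu, Cui, Pang, and Sen [9] observed that it becomes convex-concave once the two occurrences of the decision are treated as separate variables. They regarded this as an implicit form of the difference-of-convex (dc) property and used it to define generalized critical points. The resulting class of functions is developed in the monograph [4] and underlies the decomposition method of Li and Cui [8].

The models in [8, 9] are risk neutral, and their structure survives averaging because an average of convex-concave functions is convex-concave. A risk-averse model also takes positive parts and maxima. These operations preserve the dc property [5], but they spoil the concave half of a convex-concave function. One is thus led to ask whether some other convex-concave function represents the risk-averse objective. We show that the answer depends on the noise in the second-stage cost, and that the relevant quantity is its entropy.

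## 2. The setting and literature review

Let $X\subseteq\mathbb R^n$ be convex. A *lifting* of $g:X\to\mathbb R$ is a function $h:X\times X\to\mathbb R$ such that $h(\bullet,z)$ is convex, $h(x,\bullet)$ is concave, and $h(x,x)=g(x)$. It has *modulus* $L$ if it is $L$-Lipschitz in each argument. A function that has a lifting is *icc*. The example in [9] is $\psi(x,\xi)=\bar\psi(x,x,\xi)$, where $Q$ is positive semidefinite and

$$
\bar\psi(x,z,\xi)\triangleq\min_y\left\{[f(\xi)+G(\xi)z]^\top y+\tfrac12y^\top Qy\ \middle|\ A(\xi)x+Dy\ge b(\xi)\right\}.\tag{2.1}
$$

The wider model of [8] allows any second-stage objective that is concave in $x$ and convex in $y$. It contains every function with a Lipschitz lifting, since $g(x)=\min_y\{h(y,x)\mid y=x\}$.

Three facts will be used freely. The icc functions form a vector space, because $-h(z,x)$ lifts $-g$. A finite convex-concave function is Lipschitz on compact subsets of the interior of its domain [12, Theorem 35.1]. By the Arzelà–Ascoli theorem, having a lifting of a given modulus is preserved under pointwise limits.

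We consider the random cost $\psi(x,\tilde\xi)+\tilde\eta$, where $\tilde\eta$ is an integrable cost that does not depend on the decision. Its expected excess and its CVaR at level $\beta\in(0,1)$ are [13]

$$
\Psi(x,t)\triangleq\mathbf E\big[\psi(x,\tilde\xi)+\tilde\eta-t\big]_+,\qquad
\zeta_\beta(x)\triangleq\min_{t\in\mathbb R}\Big\{t+\frac{\Psi(x,t)}{1-\beta}\Big\}.\tag{2.2}
$$

A *threshold lifting* of $\Psi$ is a finite function $H(x,t;z)$ on $X\times\mathbb R\times X$ that is convex in $(x,t)$, is concave in $z$, and satisfies $H(x,t;x)=\Psi(x,t)$. It has modulus $\Lambda$ if it is $\Lambda$-Lipschitz in $x$ and in $z$ and $1$-Lipschitz in $t$. This is the kind of lifting that survives the minimization in (2.2). Our positive result uses the following assumptions.

**(A)** *The set $X$ is compact, convex, and contained in a ball of radius $R>0$.*

**(B)** *Each $\psi(x,\tilde\xi)$ is integrable, and $\psi(\bullet,\xi)$ has a lifting of modulus $L>0$ for almost all $\xi$.*

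**(C)** *Given $\tilde\xi$, the integrable variable $\tilde\eta$ has a density $\rho(\bullet\mid\tilde\xi)$, and*
$$\mathcal E\triangleq\mathbf E\log^+\!\big(LR\,\rho(\tilde\eta\mid\tilde\xi)\big)<\infty .$$

The closest earlier result is that of Nouiehed, Pang, and Razaviyayn [11], who showed that the CVaR preserves the dc property and that the recourse (2.1) is dc. Their argument requires dc decompositions, whose size is not controlled by the modulus of a lifting. If $\rho$ is bounded, one can also repair the lost concavity by adding a multiple of $\|x\|^2-\|z\|^2$, which gives a modulus of order $L+L^2R\sup\rho$. We know of no earlier study of the icc property under risk measures.

Our contributions are the following.

(a) Under (A)–(C), both functions in (2.2) have liftings of modulus $O(L(1+\mathcal E))$. The constants depend only on $n$ and $\beta$, and not on the size of the second stage (Theorem 4.1).

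(b) Without noise, the icc property can be lost when $n=2$. Even for the linear case of (2.1), the modulus of the CVaR cannot be bounded in terms of $L$, $R$, $n$, and $\beta$ (Theorem 5.4 and Corollary 5.5).

(c) For independent noise with a unimodal density, (C) is necessary as well as sufficient for threshold liftings to exist whenever (A) and (B) hold (Theorem 5.6).

(d) If $\log^+$ in (C) is replaced by $(\log^+)^\kappa$ with $0<\kappa<1$, then in a dimension depending on $\kappa$ the CVaR may have no lifting at all (Theorem 5.7).

## 3. Liftings and their regularization

Throughout, $\|\bullet\|$ is the Euclidean or Frobenius norm, $\mathbb B$ is the closed unit ball, and $C$ denotes constants that depend only on $n$.

### 3.1. Interpolation

The following is a version, with Lipschitz bounds, of the convex-concave interpolation condition of Krivchenko, Gasnikov, and Kovalev [7].

**LEMMA 3.1.** *Let $\mathcal N$ be a norm. Suppose that the family $(x_i,z_i,g_i,a_i,b_i)_{i\in I}$ satisfies $a_i^\top d\le\mathcal N(d)$ for all $d$, $\|b_i\|\le\Lambda$, and*

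$$g_i+b_i^\top(z_j-z_i)\ \ge\ g_j+a_j^\top(x_i-x_j)\qquad\text{for all }i,j.\tag{3.1}$$

*With $y$ ranging over finitely supported probability vectors, let*

$$H(x,z)\triangleq\inf_y\Big\{\sum_iy_i\big[g_i+b_i^\top(z-z_i)\big]+\mathcal N\Big(x-\sum_iy_ix_i\Big)\Big\}.\tag{3.2}$$

*Then $H$ is finite and convex-concave, $H(x_i,z_i)=g_i$, and*
$$|H(x,z)-H(x',z')|\le\mathcal N(x-x')+\Lambda\|z-z'\|.$$

*Proof.* The expression in braces is convex in $(x,y)$, is affine in $z$, and obeys the stated Lipschitz bound. At $z=z_j$ it is at least $g_j+a_j^\top(x-x_j)$ by (3.1), with equality when $x=x_j$ and $y_j=1$. ∎

Conversely, the subgradients $a_i$ and supergradients $b_i$ of a convex-concave function satisfy (3.1), since its value at $(x_i,z_j)$ lies between the two sides. On the diagonal of a lifting of $g$, this reads

$$g(x)-g(z)\ \ge\ [a(z)+b(x)]^\top(x-z).\tag{3.3}$$

Adding (3.3) to its counterpart with $x$ and $z$ exchanged shows that $a-b$ is monotone. If the lifting has modulus $L$, we can choose $\|a\|,\|b\|\le L$. Lemma 3.1 then provides a lifting of the same modulus that is defined on all of $\mathbb R^n\times\mathbb R^n$.

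### 3.2. Regularization

The next result approximates the concave partial gradient by a field whose variation is controlled by a monotone map of only logarithmic size.

**PROPOSITION 3.2.** *Let $h(x,z)=h_0(x,z)+\frac12\|x\|^2-\frac12\|z\|^2$, where $h_0\in C^\infty(\mathbb R^{2n})$ is convex-concave of modulus $1$. Let $b(x)\triangleq\nabla_zh(x,x)$. For each $\alpha\in(0,1]$ there are maps $b_\alpha,\pi_\alpha:\mathbb B\to\mathbb R^n$ with*
$$\|b_\alpha\|\le C,\qquad\|\pi_\alpha\|\le C(1+\log(1/\alpha)),$$
*such that, for all $x,z\in\mathbb B$ and with $\Delta_\alpha\triangleq[\pi_\alpha(x)-\pi_\alpha(z)]^\top(x-z)$,*

$$\big|[b_\alpha(x)-b_\alpha(z)]^\top(x-z)\big|\le\Delta_\alpha,\tag{3.4}$$

$$\big|[b(x)-b_\alpha(x)]^\top(x-z)\big|\le\Delta_\alpha+\sqrt{\alpha\Delta_\alpha}.\tag{3.5}$$

We average $h$ over an ellipsoid adapted to its curvature. The ellipsoid is selected by a log-determinant term, as in Gaussian variational inference [3], and plays the role of a Dikin ellipsoid [10].

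*Proof. Step 1: the ellipsoid.* Let $\tilde u,\tilde v$ be independent and uniform on $\mathbb B$. For a symmetric matrix $S$, define

$$p(x,S)\triangleq\mathbf E[\nabla_xh-\nabla_zh],\qquad\Phi(x,S)\triangleq\operatorname{sym}\mathbf E[\nabla_xh\,\tilde u^\top-\nabla_zh\,\tilde v^\top],$$

where the derivatives of $h$ are evaluated at $(x+S\tilde u,x+S\tilde v)$. Differentiate $(p,\Phi)$ in a direction $(d,Y)$ and pair the result with $(d,Y)$. The mixed derivatives cancel, leaving the uniformly positive definite form

$$\mathcal Q(d,Y)=\mathbf E\big[(d+Y\tilde u)^\top\nabla^2_{xx}h\,(d+Y\tilde u)-(d+Y\tilde v)^\top\nabla^2_{zz}h\,(d+Y\tilde v)\big].$$

Thus $\Phi(x,\bullet)+\partial(-\alpha\log\det)$ is maximal and strongly monotone, and has a unique zero [2]. This zero is the positive definite solution $S=S_\alpha(x)$ of

$$\Phi(x,S)=\alpha S^{-1}.\tag{3.6}$$

It is smooth in $(x,\alpha)$ by the implicit function theorem.

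Let $\tau(u)\triangleq(1-\|u\|^2)/2$. Integration by parts gives $\Phi=\operatorname{sym}(WS)$, where
$$W\triangleq\mathbf E\big[\tau(\tilde u)\nabla^2_{xx}h-\tau(\tilde v)\nabla^2_{zz}h\big].$$
Since $Z\mapsto ZS+SZ$ is injective, (3.6) is equivalent to

$$W=\alpha S^{-2}.\tag{3.7}$$

Fix a smooth radial probability density $\chi$ supported in $\mathbb B$, and let
$$\bar h(x,z,S)\triangleq\iint h(x+Su,z+Sv)\chi(u)\chi(v)\,du\,dv.$$
With $S=S_\alpha(x)$, put
$$p_\alpha(x)\triangleq p(x,S),\quad b_\alpha(x)\triangleq\nabla_z\bar h(x,x,S),\quad N_\alpha(x)\triangleq\nabla^2_{zx}\bar h(x,x,S).$$
For $d\ne0$, write $r\triangleq\|S_\alpha(x)^{-1}d\|$ and $e_\alpha\triangleq d^\top\partial_dp_\alpha(x)$, where $\partial_d$ is the derivative in $x$ along $d$. We claim that

$$\alpha\big[r^2+(\partial_dr/r)^2\big]\le Ce_\alpha,\tag{3.8}$$

$$|d^\top\partial_db_\alpha-d^\top N_\alpha d|+\alpha|d^\top(\partial_\alpha N_\alpha)d|\le Ce_\alpha,\tag{3.9}$$

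$$|(b-b_\alpha)^\top d|\le C\alpha r.\tag{3.10}$$

*Step 2: normalization.* Fix $(x_0,\alpha_0)$, let $S_0=S_{\alpha_0}(x_0)$, and replace $h$ by $\alpha_0^{-1}h(x_0+S_0\bullet,\,x_0+S_0\bullet)$ and $\alpha$ by $\alpha/\alpha_0$. All the averages above depend only on the ellipsoid $x+S\mathbb B$, because the weights are radial. By (3.7) and uniqueness, the new ellipsoids are the preimages of the old ones. Both sides of each of (3.8)–(3.10) are divided by $\alpha_0$. It therefore suffices to prove the claim when $x=0$, $\alpha=1$, and $S=W=\mathbb I$.

Let $Y=\partial_dS_\alpha$ and $Z=\partial_\alpha S_\alpha$. Differentiating (3.6) gives
$$e_\alpha=\mathcal Q(d,Y)+\|Y\|^2,\qquad\mathcal Q(0,Z)+\|Z\|^2=\operatorname{tr}Z.$$
In $d^\top Wd$, write $d=(d+Y\tilde u)-Y\tilde u$ in the first term, and similarly with $\tilde v$ in the second. Since $2\tau\le1$ and $\operatorname{tr}W=n$, we get $\|d\|^2\le\mathcal Q(d,Y)+2n\|Y\|^2$. Hence

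$$\|d\|^2+\|Y\|^2\le(2n+1)e_\alpha,\qquad\|Z\|\le\sqrt n.\tag{3.11}$$

As $r=\|d\|$ and $|\partial_dr|\le\|Y\|r$, this proves (3.8).

*Step 3: approximation by a biaffine function.* Let $\Pi$ be the orthogonal projection of $L^2(\mathbb B)$ onto the affine functions. It is bounded in the $L^1$ norm. Comparing a smooth convex function $f$ with its tangent at $0$ gives
$$\mathbf E|(f-\Pi f)(\tilde u)|\le C[\mathbf Ef(\tilde u)-f(0)]\le C\,\mathbf E[\nabla f(\tilde u)^\top\tilde u].$$
By the trace of (3.6), the nonnegative numbers $\mathbf E[\nabla_xh^\top\tilde u]$ and $-\mathbf E[\nabla_zh^\top\tilde v]$ sum to $n$. Therefore
$$k\triangleq h-\Pi_x\Pi_zh=(\mathrm{id}-\Pi_x)h+\Pi_x(\mathrm{id}-\Pi_z)h$$
has $L^1(\mathbb B\times\mathbb B)$ norm at most $C$. It is convex-concave, since $\Pi_x\Pi_zh$ is biaffine.

The averaging that defines $\bar h$ leaves biaffine functions unchanged, so $\bar h=\Pi_x\Pi_zh+\bar k$. Differentiating the kernels shows that all derivatives of $\bar k$ of order at most three are bounded by $C$ at $(0,0,\mathbb I)$. Moreover,
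$$\partial_db_\alpha-N_\alpha d=\nabla^2_{zz}\bar k\,d+(\partial_S\nabla_z\bar k)[Y],\qquad\partial_\alpha N_\alpha=(\partial_S\nabla^2_{zx}\bar k)[Z].$$
Thus (3.9) follows from (3.11).

For $\|u\|\le\frac12$, the value $k(u,v)$ is at most the mean of $k(\bullet,v)$ over $u+\frac12\mathbb B$. This mean is a concave function of $v$ with $L^1(\mathbb B)$ norm at most $C$, so it is bounded by $C$ on $\frac12\mathbb B$. Together with the symmetric argument, this gives $|k|\le C$ on $\frac12\mathbb B\times\frac12\mathbb B$. Concavity then yields $\|\nabla_zk(0,0)\|\le C$. Since $b-b_\alpha=\nabla_zk-\nabla_z\bar k$, we obtain (3.10).

*Step 4: integration.* Return to the original coordinates, with $x\in\mathbb B$ and $\alpha\le1$. The quadratic terms of $h$ give $W\succeq2\mathbf E[\tau(\tilde u)]\,\mathbb I$, so $\|S_\alpha\|\le C$ by (3.7). Consequently $p_\alpha$, $b_\alpha$, and $\Phi(x,S_\alpha)$ are bounded by $C$. By (3.6), $\|S_1^{-1}\|\le C$, and differentiating one kernel gives $\|N_1\|\le C$. Define
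$$\pi_\alpha(x)\triangleq C_1\Big[x+p_\alpha(x)+\int_\alpha^1p_s(x)\frac{ds}s\Big],$$
with $C_1$ large and depending only on $n$. By (3.9), $|d^\top\partial_db_\alpha|\le d^\top\partial_d\pi_\alpha$. Integrating along a segment proves (3.4).

For (3.5), take $d=z-x$ and let $r(s)$ be the value of $r$ at $x+sd$. By (3.8),
$$C\Delta_\alpha\ge C_1\alpha\int_0^1\big[r^2+(r'/r)^2\big]ds.$$
If $r\ge r(0)/2$ throughout, the integral is at least $r(0)^2/4$. Otherwise it is at least $2\int|r'|\ge r(0)$. In either case (3.10) implies (3.5) once $C_1$ is large. ∎

## 4. Preservation under finite entropy

**THEOREM 4.1.** *Under assumptions (A)–(C), the expected excess $\Psi$ has a threshold lifting of modulus $CL(1+\mathcal E)$. For every $\beta\in(0,1)$, the CVaR $\zeta_\beta$ has a lifting of modulus $CL(1+\mathcal E)/(1-\beta)$.*

*Proof. Step 1: reduction for one scenario.* Fix $\xi$, and write $g=\psi(\bullet,\xi)$ and $\rho=\rho(\bullet\mid\xi)$. After translating $X$ and dividing lengths by $R$ and costs by $LR$, we may assume that $X\subseteq\mathbb B$ and $L=R=1$. Take a lifting of $g$ defined on $\mathbb R^{2n}$, mollify it, and add $\frac12\|x\|^2-\frac12\|z\|^2$. The bounds below do not depend on the mollification. By the Arzelà–Ascoli theorem, we may thus assume that $g$ has a lifting $h$ as in Proposition 3.2. Let $a(x)=\nabla_xh(x,x)$.

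Split $\rho=\sum_{k\ge0}\rho_k$, where $\rho_0=\rho\mathbf 1_{\{\rho\le1\}}$ and $\rho_k=\rho\mathbf 1_{\{2^{k-1}<\rho\le2^k\}}$ for $k\ge1$. Put
$$q_k\triangleq\int\rho_k,\qquad F_k(u)\triangleq\int[u+y]_+\rho_k(y)\,dy.$$
Then $F_k$ is convex, $0\le F_k'\le q_k$, and $F_k'$ is $2^k$-Lipschitz.

*Step 2: the interpolation data.* Fix $k$, and set $\alpha=4^{-k}$ and $c_k=2q_k+2^{-k-1}$. At the point $(x,t)$, with $\lambda=F_k'(g(x)-t)$, prescribe the value $F_k(g(x)-t)$, the $t$-slope $-\lambda$, and the vectors
$$\hat a(x,t)\triangleq\lambda[a(x)+b_\alpha(x)]+c_k\pi_\alpha(x),\qquad\hat b(x,t)\triangleq\lambda[b(x)-b_\alpha(x)]-c_k\pi_\alpha(x).$$
Take a second point $(z,t')$, with $\mu=F_k'(g(z)-t')$, and let $d=x-z$. Condition (3.1), for the convex variable $(x,t)$ and the concave variable $z$, requires

$$F_k(g(x)-t)-F_k(g(z)-t')+\mu(t-t')-[\hat a(z,t')+\hat b(x,t)]^\top d\ \ge\ 0.\tag{4.1}$$

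Since $F_k$ is convex with a $2^k$-Lipschitz derivative, the first three terms sum to at least $\mu[g(x)-g(z)]+2^{-k-1}(\lambda-\mu)^2$. By (3.3), the left side of (4.1) is therefore at least
$$2^{-k-1}(\lambda-\mu)^2+(\mu-\lambda)[b(x)-b_\alpha(x)]^\top d+\mu[b_\alpha(x)-b_\alpha(z)]^\top d+c_k\Delta_\alpha.$$
By (3.4), (3.5), and $\lambda,\mu\in[0,q_k]$, this is at least
$$2^{-k-1}(\lambda-\mu)^2-2^{-k}|\lambda-\mu|\sqrt{\Delta_\alpha}+2^{-k-1}\Delta_\alpha\ \ge\ 0.$$

Now sum the data over $k$. The summed $t$-slopes lie in $[-1,0]$, and the summed vectors have norm at most
$$\Lambda\triangleq C\sum_{k\ge0}(q_k+2^{-k})(1+k)\le C\Big(1+\int\rho\log^+\rho\Big).$$
Lemma 3.1, with $\mathcal N(x,t)=\Lambda\|x\|+|t|$, gives a threshold lifting of $\int[g(x)+y-t]_+\rho(y)\,dy$ of modulus $\Lambda$.

*Step 3: averaging and minimization.* Undo the scaling and apply Step 2 to independent samples of $\tilde\xi$. By the strong law of large numbers, there is a sample path along which the averaged moduli have upper limit at most $CL(1+\mathcal E)$ and the averaged excess functions converge to $\Psi$ on a countable dense set. A subsequence of the averaged liftings converges locally uniformly. Since $\Psi$ is continuous, the limit $H$ is the required threshold lifting.

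The minimand in (2.2) is coercive in $t$, uniformly for $x\in X$, so its minimizers lie in a compact interval $I$. The function $\min_{t\in I}\{t+H(x,t;z)/(1-\beta)\}$ is convex in $x$ by partial minimization, and concave in $z$ as a minimum of concave functions. It is the required lifting of $\zeta_\beta$. ∎

Independent noise that is uniform on $[-\varepsilon,\varepsilon]$ changes the CVaR by at most $\varepsilon$. Hence, under (A) and (B) alone, the CVaR of $\psi(x,\tilde\xi)$ is within $\varepsilon$ of an icc function of modulus $CL(1+\log^+(LR/\varepsilon))/(1-\beta)$. The quadratic repair mentioned in section 2 gives a modulus of order $1/\varepsilon$.

## 5. Sharpness analysis

### 5.1. Some lemmas

For $f\in C^1(\mathbb R)$ and $z<x$, consider the error of the trapezoidal rule,
$$T_f(z,x)\triangleq f(x)-f(z)-\tfrac12[f'(x)+f'(z)](x-z).$$
We say that a finite nonatomic measure $\nu$ *controls* $f$ if $|T_f(z,x)|\le(x-z)\nu([z,x])$ for all $z<x$. This condition is related to the Zygmund variation of [6]. If it holds and $f'$ is bounded, then (3.3) holds with
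$$a(x)=\tfrac12f'(x)+\nu((-\infty,x]),\qquad b(x)=\tfrac12f'(x)-\nu((-\infty,x]).$$
By Lemma 3.1, $f$ then has a Lipschitz lifting.

Let $B\in C^1(\mathbb R)$ vanish outside $[0,\frac34]$ and have $B''=1,-2,1$ on the three successive intervals of length $\frac14$. For $k\le\infty$, define
$$\Gamma_j\triangleq\Big\{\sum_{0\le i<j}c_i16^{-i}\ \Big|\ c_i\in\{0,\tfrac14,\tfrac12,\tfrac34\}\Big\},\qquad\phi_k(x)\triangleq\sum_{0\le j<k}\ \sum_{c\in\Gamma_j}64^{-j}B(16^j(x-c)).$$
Write $\phi=\phi_\infty$. The $4^j$ bumps of level $j$ have disjoint supports in $[0,1]$. Thus $\phi_k\in C^1$ and $|\phi_k'|\le\frac13$.

The closure $K$ of $\bigcup_j\Gamma_j$ is a Cantor set, whose *pieces* of level $j$ are the sets $K\cap[c,c+16^{-j}]$ with $c\in\Gamma_j$. Among its gaps are
$$I^+_{j,c}\triangleq c+16^{-j}(\tfrac1{20},\tfrac14),\qquad I^-_{j,c}\triangleq c+16^{-j}(\tfrac3{10},\tfrac12).$$
On these gaps the finer bumps vanish, and the coarser ones contribute between $-\frac23 4^j$ and $\frac13 4^j$ to the second derivative. Hence, for $j<k$,

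$$\phi_k''\ge\tfrac13\,4^j\ \text{ on }I^+_{j,c},\qquad\phi_k''\le-\tfrac53\,4^j\ \text{ on }I^-_{j,c}.\tag{5.1}$$

In particular, $\phi_k'$ drops by at least $4^{-j}/3$ across $I^-_{j,c}$, and $\int|\phi_k''|\ge k/3$ for finite $k$.

**LEMMA 5.1.** *Each $\phi_k$, $k\le\infty$, is controlled by a measure of mass $32$.*

*Proof.* Let $\nu$ give mass $4^{-j}$ to every piece of level $j$. Each knot $c$ of a bump of level $j$ lies in $\Gamma_i$ for all $i>j$. Hence $\nu([c,c+\delta])\ge\sqrt\delta/4$ for $0<\delta\le16^{-j}$.

Fix $z<x$ and let $v=\nu([z,x])$. A bump $f$ of level $j$ has $T_f(z,x)=0$ unless its support contains $z$ or $x$ and it has a knot in $(z,x)$. At most two bumps per level qualify. For such a bump, let $c$ be its first knot in $(z,x)$, and let $\delta=\min(x-c,16^{-j})$. We have
$$T_f(z,x)=\int_z^x\Big(\frac{x+z}2-y\Big)f''(y)\,dy.$$
If $\delta=x-c$, subtract from $f''$ its constant value on $(z,c)$, which leaves the integral unchanged. Otherwise use $\int|f''|=4^{-j}$. In both cases,
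$$\frac{|T_f(z,x)|}{x-z}\le\tfrac32\,4^j\delta\le\tfrac32\min(4^{-j},\,16\cdot4^jv^2).$$
These minima sum over $j$ to at most $32v/3$. Thus $32\nu$ controls $\phi_k$. ∎

**LEMMA 5.2.** *Let $P=(P_1,P_2)$ be a monotone map on a planar set, with $\|P\|\le\Lambda$.*

(a) *If a polygon has vertices $V_0,\dots,V_N$ in this set, with increasing first coordinates and successive slopes $\theta_1,\dots,\theta_N$, then*
$$\sum_{i=1}^{N-1}P_2(V_i)(\theta_{i+1}-\theta_i)\le\Lambda(2+|\theta_1|+|\theta_N|).$$

(b) *If $P$ is Borel and the set contains the graph of $\gamma\in C^{1,1}[0,1]$, then*
$$\int_0^1P_2(y,\gamma(y))\gamma''(y)\,dy\le2\Lambda(1+\max|\gamma'|).$$

*Proof.* For (a), add the inequalities $[P(V_i)-P(V_{i-1})]^\top(1,\theta_i)\ge0$. For (b), let $V(y)=(y,\gamma(y))$ and integrate the monotonicity inequality for $V(y)$ and $V(y+\varepsilon)$ over $[0,1-\varepsilon]$. This gives
$$\int_\varepsilon^{1-\varepsilon}P_2(V(y))\,[\gamma(y+\varepsilon)-2\gamma(y)+\gamma(y-\varepsilon)]\,dy\le2\varepsilon^2\Lambda(1+\max|\gamma'|).$$
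Divide by $\varepsilon^2$ and apply dominated convergence. ∎

**LEMMA 5.3.** *Let $F$ be even, and suppose that $(x,t)\mapsto F(t-\varphi(x))$ is icc on a convex neighborhood of a compact box. Then there is a bounded Borel monotone map $P$ on the box whose last component $P_t$ satisfies*
$$P_t(x,\varphi(x)+w)-P_t(x,\varphi(x)-w)\ \ge\ \frac{4F(w/2)-F(w)-3F(0)}w$$
*whenever $w>0$ and both points lie in the box.*

*Proof.* Let $P=a-b$, using in (3.3) the least-norm subgradients and supergradients, which are Borel. Consider the four points with $t-\varphi(x)=-w,0,w/2,w$. Let $a_i,b_i$ be the last components of $a,b$ at these points, and let $s_{ij}$ be the chord slopes of $F$. By (3.3), $a_i+b_j\le s_{ij}\le a_j+b_i$ for $i<j$. Therefore
$$s_{14}+s_{23}-s_{12}-s_{34}\le(a_4-b_4)-(a_1-b_1),$$
which is the stated inequality. ∎

### 5.2. Nonexistence theorems

We first consider the case without noise. The argument is a planar version of Veselý's analysis of the points where a monotone operator is multivalued [14].

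**THEOREM 5.4** (no noise). *The function $g(x_1,x_2)=x_2-\phi(x_1)$ has a Lipschitz lifting, but neither $|g|$ nor $[g]_+$ is icc on $X=[-2,2]^2$. Moreover, let $\mathcal R$ be a real-valued sublinear functional on the bounded random variables that is not linear, such as a nonlinear coherent risk measure [1]. Then there is a bounded $\tilde\xi$ such that $\psi(x,\xi)=\xi g(x)$ satisfies (B) and $\mathcal R(\psi(\bullet,\tilde\xi))$ is not icc.*

*Proof.* Lemma 5.1 provides the lifting of $g$. Suppose that $|g|$ is icc. By Lemma 5.3, there is a bounded monotone $P$ on $[0,1]\times[-1,1]$ such that $P_2(y,\bullet)$ jumps by at least $1$ at $\phi(y)$, for every $y$. Hence $K$ is covered by finitely many sets $E_\lambda$, $\lambda\in\frac13\mathbb Z$, on which $P_2\ge\lambda+\frac13$ above the graph and $P_2\le\lambda-\frac13$ below it.

Take a polygon inscribed in the graph of $\phi$ over $E_\lambda$. Move each interior vertex up by $w$ if the slope increases there, and down by $w$ otherwise. Apply Lemma 5.2(a) to $P-(0,\lambda)$ and let $w\downarrow0$. This bounds $\sum_i|\theta_{i+1}-\theta_i|$ independently of the polygon. By continuity, the same bound holds over the closure of $E_\lambda$.

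One of these finitely many closures has interior relative to $K$, so it contains a piece of some level $i$. The piece has no isolated points and $\phi\in C^1$, so short chords show that $\phi'$ has bounded variation on it. But by (5.1), every level $j\ge i$ contributes at least $4^{j-i}\cdot4^{-j}/3$ to that variation. This contradiction shows that $|g|$ is not icc. Neither is $[g]_+=(g+|g|)/2$.

Finally, since $\mathcal R$ is not linear, some $\tilde\xi$ has $\mathcal R(\tilde\xi)+\mathcal R(-\tilde\xi)>0$. Then $\mathcal R(\tilde\xi g)=c_1g+c_2|g|$ with $c_2>0$. ∎

**COROLLARY 5.5** (linear recourse). *There is an absolute constant $L_0$ with the following property. For every $\Lambda$, there is a model (2.1) on $[-2,2]^2$, with $Q=0$ and two equally likely scenarios, whose lifted recourse functions have modulus $L_0$ and whose CVaR at level $\frac12$ has no lifting of modulus $\Lambda$.*

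*Proof.* Let $L$ be a modulus for the function $g$ of Theorem 5.4. Apply (3.2) to the data of $g$ on a finite $\varepsilon$-net, with $\mathcal N=L\|\bullet\|_1$. The result is a linear program of the form (2.1) with modulus $L_0=\sqrt2L$, and its diagonal $g_\varepsilon$ converges uniformly to $g$ as $\varepsilon\downarrow0$. Give the second scenario the same constraints and zero costs. The CVaR is then $[g_\varepsilon]_+$. If these functions all had liftings of modulus $\Lambda$, so would $[g]_+$. ∎

**THEOREM 5.6** (threshold liftings). *Let $\tilde\eta$ be integrable, and suppose that $\mathbf E[\phi(x)+\tilde\eta-t]_+$ has a threshold lifting over $X=[-2,2]$. Then*
$$\mathbf E\log^+\frac1{|\tilde\eta-y|}<\infty\qquad\text{for every }y\in\mathbb R.$$
*If the lifting has modulus $\Lambda$, this expectation is at most $C(1+\Lambda)$. If $\tilde\eta$ has a unimodal density $\rho$, the same two conclusions hold for $\int\rho\log^+\rho$.*

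*Proof.* At $(x,t;x)$, choose a subgradient $(a,\sigma)$ of the lifting in $(x,t)$ and a supergradient $b$ in $z$. By (3.1), the map $P=(a-b,\sigma)$ is monotone. It is locally bounded on $[0,1]\times\mathbb R$, and bounded by $2\Lambda+1$ if the modulus is $\Lambda$. Since $\sigma$ is a subgradient of the expected excess in $t$,
$$-\mathbb P(\tilde\eta\ge t-\phi(x))\le\sigma(x,t)\le-\mathbb P(\tilde\eta>t-\phi(x)).$$
Suppose first that $y$ is not an atom of $\tilde\eta$. On the graph of $\phi+y$, the function $\sigma$ then equals the constant $\sigma_0=-\mathbb P(\tilde\eta>y)$.

Inscribe a polygon in this graph, with end vertices over $0$ and $1$. In each gap $I^\pm_{j,c}$ with $j<k$, place three vertices with spacing $d_j=16^{-j}/20$. Move the middle one vertically by $\pm w_j$, where
$$w_j\triangleq4^jd_j^2/12=64^{-j}/4800.$$
By (5.1), the change of slope at that vertex has sign $\pm$ and magnitude at least $4^jd_j/6=4^{-j}/120$.

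Apply Lemma 5.2(a) to $P-(0,\sigma_0)$. The unmoved vertices contribute nothing, and there are $4^j$ gaps of each type at level $j$. Thus
$$\sum_{j<k}\mathbb P(|\tilde\eta-y|<w_j)\le C\Big(1+\sup_{[0,1]\times[y-1,y+1]}\|P\|\Big).$$
Letting $k\to\infty$ bounds the logarithmic moment. Fatou's lemma extends the bound to all $y$. If $\rho$ is unimodal with mode $y$, then $\rho(u)\le1/|u-y|$, which gives the last assertion. ∎

For an arbitrary lifting, the last component of $P$ is no longer known on the graph. The next theorem overcomes this by averaging over many directions.

**THEOREM 5.7** (arbitrary liftings). *For every $\kappa\in(0,1)$ there are a dimension $n$, a compact box $X\subset\mathbb R^n$, a function $g$ with a Lipschitz lifting, and a bounded variable $\tilde\eta$ with a symmetric unimodal density satisfying*
$$\int\rho\,(\log^+\rho)^\kappa<\infty,$$
*such that the CVaR at level $\frac12$ of $\tilde\xi g+\tilde\eta$ is not icc on $X$. Here $\tilde\xi$ is a fair sign independent of $\tilde\eta$.*

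### 5.3. Proof of Theorem 5.7

We construct a hypersurface that oscillates in successive stages. We then show that the last component of any bounded monotone map varies little, on average, across thin bands around it. This will contradict Lemma 5.3.

*Step 1: the noise.* Fix $\theta\in(\kappa,1)$, and let $\tilde\eta$ be symmetric with
$$\mathbb P(|\tilde\eta|\le w)=\big(2/\log(1/w)\big)^\theta\qquad\text{for }0<w\le e^{-2}.$$
Its density decreases in $|w|$, so it is at most $1/|w|$. The required integral is finite because $\kappa<\theta$.

The CVaR at level $\frac12$ of a symmetric variable is its mean absolute value. The CVaR in the theorem is therefore $F(g)$, where $F(u)\triangleq\mathbf E|u+\tilde\eta|$. For $w>0$, the derivative $F'(w)=\mathbb P(|\tilde\eta|\le w)$ varies slowly at zero. Hence

$$\frac{4F(w/2)-F(w)-3F(0)}w\sim\big(2/\log(1/w)\big)^\theta\qquad\text{as }w\downarrow0.\tag{5.2}$$

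*Step 2: the hypersurface.* Choose an integer $M\ge5$ with $M/3>(2M)^\theta$. Let $m=M^2$ and $n=m+1$. Starting from $w_0=1$, define for $s\ge1$
$$k_s=(2M)^s,\qquad r_s=w_{s-1}^2,\qquad\delta_s=16^{-k_s}r_s,\qquad w_s=\delta_s^4.$$
Then $2mw_s\le1$, $4w_s\le w_{s-1}$, and $M^s\delta_s\le1$. Below, the constants in $O(\bullet)$ do not depend on the stage. Since $\log(1/w_s)=8\log(1/w_{s-1})+4k_s\log16$ and $2M>8$,

$$\log(1/w_s)=O((2M)^s).\tag{5.3}$$

Let $v_s=\int|\phi_{k_s}''|\ge k_s/3$, and let braces denote the fractional part. On $[0,1]$, put
$$\omega_s(y)\triangleq\phi_{k_s}''(\{y/r_s\})/v_s,\qquad\epsilon_s\triangleq\operatorname{sign}\omega_s,\qquad\mu_s\triangleq|\omega_1\cdots\omega_s|,\qquad\mu_0\triangleq1.$$
The functions of stage $s$ are constant on the grid intervals of length $\delta_s$. Over each period $r_s$, the mean of $\omega_s$ is $0$ and that of $|\omega_s|$ is $1$. Thus each $\mu_s$ is a probability density. For $N\ge s$, the densities $\mu_N$ and $\mu_s$ give the same mass to each grid interval of length $r_{s+1}$.

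Define
$$f_s(y)\triangleq M^sv_s^{-1}\mu_{s-1}(y)\,r_s^2\,\phi_{k_s}(\{y/r_s\})$$
on $[0,1]$, and extend it by zero. It is a sum of rescaled copies of $\phi_{k_s}$, one in each period. Since $M^s/v_s\le3\cdot2^{-s}$ and $\mu_{s-1}r_s\le1$,
$$f_s''=M^s\mu_s\epsilon_s,\qquad|f_s'|\le2^{-s},\qquad|f_s|\le2^{-s}r_s.$$
By Lemma 5.1 and scaling, each copy is controlled by a measure of mass $32M^sv_s^{-1}\mu_{s-1}r_s$. Summing over the periods, $f_s$ is controlled by a measure of mass at most $96\cdot2^{-s}$. It follows that
$$g(x,t)\triangleq t-\varphi(x),\qquad\text{where }\ \varphi(x)\triangleq\sum_{i=1}^m\sum_{s\ge1}f_s(x_i),$$
has a Lipschitz lifting. Let $X$ contain $[0,1]^m\times[-m-1,m+1]$ in its interior. Suppose that $F(g)$ is icc on $X$, and let $P$ be the map of Lemma 5.3 on this smaller box, with $\|P\|\le\Lambda$.

*Step 3: oscillation in a band.* Call a half-open grid cube of side $r_{s+1}$ in $[0,1)^m$ an *$s$-cube*. For $s\ge1$, let $U_s^+(x)$ and $U_s^-(x)$ be the supremum and infimum of $P_t(x',t')$ over all $x'$ in the $s$-cube of $x$ and all $t'$ with $|t'-\varphi(x')|\le w_s$. Set $U_0^\pm=\pm\Lambda$. The intervals $[U_s^-,U_s^+]$ are nested. Let $\bar U_s$ denote their midpoints.

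Write $\mathbf E_s$ for integration against $\prod_i\mu_s(x_i)$, and put
$$J_s\triangleq\mathbf E_s[U_s^+-U_s^-],\qquad R_s\triangleq\mathbf E_s\Big[\bar U_s\cdot\frac1m\sum_{i=1}^m\epsilon_s(x_i)\Big].$$
Under $\mathbf E_s$, conditionally on an $(s-1)$-cube, the $\epsilon_s(x_i)$ are independent fair signs. Their average therefore has mean zero and mean absolute value at most $1/M$. On that cube, $\bar U_{s-1}$ is constant and $|\bar U_s-\bar U_{s-1}|\le(U_{s-1}^+-U_{s-1}^-)/2$. Hence

$$|R_s|\le J_{s-1}/(2M).\tag{5.4}$$

*Step 4: test curves.* Fix a stage $N$. Choose a smooth function $u$ with $|u|\le1$ that equals $\epsilon_N$ outside a fraction $\delta_N$ of each grid interval of length $\delta_N$, and has $|u'|+|u''|=O(\delta_N^{-4})$. Let
$$\gamma_i(x)\triangleq\sum_{l=1}^m\sum_{s\le N}f_s(x_l)+3w_Nu(x_i).$$
The omitted stages of $\varphi$ sum to at most $mr_{N+1}\le w_N$ in absolute value, so

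$$|\gamma_i(x)-\varphi(x)-3w_Nu(x_i)|\le w_N.\tag{5.5}$$

As a function of $x_i$, the curve $\gamma_i$ has slope $O(1)$ and second derivative $\sum_{s\le N}M^s\mu_s\epsilon_s+O(1)$. Apply Lemma 5.2(b) to $(P_i,P_t)$ in the $(x_i,t)$-plane. Average over the other coordinates, each with density $\mu_N$, and then over $i$. This yields

$$\sum_{s=1}^NM^sI_s\le O(1),\tag{5.6}$$

where
$$I_s\triangleq\frac1m\sum_{i=1}^m\int\epsilon_s(x_i)\,P_t(x,\gamma_i(x))\,\mu_s(x_i)\prod_{l\ne i}\mu_N(x_l)\,dx.$$

For $s<N$, (5.5) puts the curve in the band of stage $s$. Thus
$$\epsilon_s(x_i)P_t\ge\epsilon_s(x_i)\bar U_s-\tfrac12(U_s^+-U_s^-).$$
The right side is constant on $s$-cubes, so we may replace $\mu_N$ by $\mu_s$ when integrating it. Consequently,

$$I_s\ge R_s-J_s/2\qquad\text{for }s<N.\tag{5.7}$$

For $s=N$, suppose that $u(x_i)=\epsilon_N(x_i)=1$. Then $\gamma_i(x)\ge\varphi(x)+2w_N$. Every point $(x',t')$ in the definition of $U_N^+(x)$ satisfies $\|x-x'\|\le\sqrt m\,w_N^2$ and $|\varphi(x)-\varphi(x')|\le mw_N^2$. Hence $\gamma_i(x)-t'\ge w_N/2$, and monotonicity gives
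$$P_t(x,\gamma_i(x))\ge U_N^+(x)-4\Lambda\sqrt m\,w_N.$$
The symmetric bound with $U_N^-$ holds when $u(x_i)=\epsilon_N(x_i)=-1$. The set where $u\ne\epsilon_N$ has $\mu_N$-mass at most $\delta_N$. Therefore

$$I_N\ge R_N+J_N/2-O(\delta_N).\tag{5.8}$$

*Step 5: the contradiction.* Substituting (5.4), (5.7), and (5.8) into (5.6), we obtain
$$M^NJ_N\le O(1)+2\sum_{s=0}^{N-1}M^sJ_s.$$
By induction, $J_N=O((3/M)^N)$. On the other hand, Lemma 5.3, (5.2), and (5.3) give $J_N\ge c\,(2M)^{-\theta N}$ for some $c>0$ and all large $N$. This contradicts $M/3>(2M)^\theta$. ∎

## 6. Conclusions

Implicit convexity-concavity, unlike the dc property, can be lost under risk aversion. Under (A) and (B), additive noise of finite entropy restores it for the CVaR, with a modulus that is independent of the size of the second stage. The entropy condition is exact for threshold liftings with independent unimodal noise. For arbitrary liftings, its logarithmic exponent is the smallest that works in all dimensions.

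We have not determined the exact condition for arbitrary liftings in a fixed dimension, the exact condition for noise that is not unimodal, or the best dependence on $n$. Our liftings are also obtained by an existence argument, and an efficient way to evaluate them within the algorithms of [8, 9] remains to be found.
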